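# DimeNet Matches Every Local Invariant Model: Completeness without Full Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant geometric models such as DimeNet and geometric subgraph GNNs are known to be E(3)-complete when every point interacts with every other point. In applications they use a finite cutoff, and these guarantees no longer apply. We determine their power in this regime, up to a constant factor in the cutoff. We first prove that, on all finite point clouds in $\mathbb R^3$, DimeNet with cutoff $22r$ distinguishes every pair that any invariant message-passing model of range $r$ distinguishes, whatever the body order, tuple order or depth of that model. We then prove that: 1) DimeNet, SphereNet and GemNet identify a cloud once the cutoff is 22 times the scale at which the cloud is connected and locally full-dimensional; 2) a geometric subgraph GNN has these guarantees exactly when it aggregates along both of its indices. In particular, GeoNGNN loses them at all finite radii, and one extra operation restores them. No result assumes genericity or the absence of symmetry.

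## 1 Introduction

A network that learns from 3D point clouds should give the same answer on congruent inputs. Invariant models achieve this by working only with quantities such as distances and angles. The risk is that they also give the same answer on inputs that are not congruent. Distance-only message passing (DisGNN) does so even on complete graphs (Pozdnyakov & Ceriotti, 2022).

Li et al. (2025) ruled this out for GeoNGNN, general geometric subgraph GNNs, DimeNet, SphereNet and GemNet (their Theorems 5.1, 5.3 and 5.4). All three theorems require infinite cutoffs, so each layer sends $\Omega(n^3)$ messages on $n$ points. They leave the power of these models on sparse graphs as an open question.

With a finite cutoff, completeness on all clouds is impossible, because distant components can be moved without detection. The most one can ask is that a model extract everything available to local invariant computation. *How much body order does that take?* We show that angles suffice: **DimeNet with cutoff $22r$ is at least as expressive as every invariant model of range $r$**. The competing model may keep states on arbitrarily long tuples of nearby points. The clouds may be symmetric or disconnected, and may mix solid, flat and collinear parts.

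We then replace the fully-connected condition. **DimeNet, SphereNet and GemNet identify every cloud $X$ at cutoff $22\,s(X)$**, where $s(X)$ is a local length scale. For a block of a cubic lattice of any size, $s(X)$ is the lattice spacing. We also **classify the geometric subgraph GNNs that have these guarantees**. The models that Li et al. showed to be equally powerful on complete graphs split into two classes at finite radii, and GeoNGNN lies in the weaker class.

## 2 Related Works

On complete graphs, Delle Rose et al. (2023) proved that three rounds of the geometric 2-WL test are complete in $\mathbb R^3$, and Hordan et al. (2024) gave a neural realization. Li et al. (2025) obtained completeness for weaker aggregation schemes. Dym et al. (2026) recently obtained it for a model with equivariant vector features, again with all-to-all messages.

On sparse graphs, Joshi et al. (2023) showed that equivariant layers can carry orientation where invariant layers cannot. The closest positive result is due to Sverdlov & Dym (2025). They show that DisGNN identifies generic configurations on a graph exactly when the graph is generically globally rigid, which in $\mathbb R^3$ holds for the fourth power of any connected graph. Their genericity assumption excludes repeated distances and coplanar quadruples. We need a larger constant, but our comparison holds on every cloud. We know of no earlier result that compares a fixed invariant architecture with all local invariant models in this generality.

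Several ingredients come from earlier work. Lemma A.4 is the reflection argument of Delle Rose et al. and Li et al., with a local vector in place of the barycenter. Our balanced points are an analogue of the balanced configurations of Leech (1957), which Dym et al. also use. Symmetry groups of neighborhoods are the basic tool of the local theory of crystals (Delone et al., 1976). The subgraph operations are those of Zhang et al. (2023), and our counterexample is in the spirit of the chains of Joshi et al. The new step is to glue local reconstructions together in the presence of arbitrary local symmetry.

## 3 Preliminary

### 3.1 Notations and Definitions

A *cloud* is a finite set $X\subset\mathbb R^3$ of at least two points. Each point $x$ carries an invariant feature $\ell_x$, which may be constant. We write $d_{xy}=\|x-y\|$ and $N_t(x)=\{y\in X: d_{xy}\le t\}$. Multisets are written $\{\!\{\cdot\}\!\}$, and $\operatorname{aff}$ denotes the affine hull. The number of ordered pairs within distance $R$ is $m_R(X)=\sum_x|N_R(x)|$.

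Two clouds are *congruent* if a feature-preserving isometry maps one onto the other. A model *distinguishes* two clouds if its outputs on them differ. It *identifies* $X$ if it distinguishes $X$ from every cloud not congruent to $X$. As in Li et al. (2025), each named architecture is taken in its maximally expressive form, with injective update and pooling functions.

### 3.2 Models with a Finite Cutoff

We use the abstractions in Appendices B.6 and E of Li et al. (2025), including their convention that the end nodes of an edge take part in its aggregation.

**DimeNet** (Gasteiger et al., 2020) with cutoff $R$ has a state for each ordered pair with $d_{xy}\le R$, including $x=y$:

$$
h^{0}_{xy}=(\ell_x,\ell_y,d_{xy}),\qquad
h^{t+1}_{xy}=\Big(h^t_{xy},\ \{\!\{(h^t_{zx},d_{zy}): z\in N_R(x)\}\!\}\Big). \tag{1}
$$

Here $d_{zy}$ stands for the angle at $x$. The output is $\{\!\{\{\!\{h_{xy}\}\!\}_x\}\!\}_y$.

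**SphereNet** (Liu et al., 2022), in its E(3)-invariant form, adds node states to the arguments of (1). **GemNet** (Gasteiger et al., 2021) aggregates $h_{ab}$ and the shape of the path $x,y,b,a$ over $b\in N_R(y)$ and $a\in N_R(b)$. Its terms with $d_{xb}=0$ give the multiset in (1). Thus the states of both models determine those of DimeNet.

A **general geometric subgraph GNN** has a state $h_{uv}$ whenever $d_{uv}\le r_{\rm sub}$, initialized by $(\ell_u,\ell_v,\mathbb 1_{u=v})$. Each layer combines $h_{uv}$ with a fixed selection of the following operations, where multisets range over existing states:

- Single-point: $h_{uu}$, $h_{vv}$, $h_{vu}$.
- Global: $\{\!\{h_{uw}\}\!\}_w$, $\{\!\{h_{wv}\}\!\}_w$.
- Local: $\{\!\{(h_{uw},d_{vw}):d_{vw}\le r_{\rm cutoff}\}\!\}$, $\{\!\{(h_{wv},d_{uw}):d_{uw}\le r_{\rm cutoff}\}\!\}$.

The output pools over one index and then over the other. **GeoNGNN** uses only the first local operation. It also includes $d_{uv}$ in the initial state, and may run DisGNN on the pooled subgraph states.

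## 4 How Powerful is DimeNet with a Finite Cutoff?

We compare DimeNet with a class of models restricted only by locality and invariance.

**Definition 4.1 (Local invariant model).** An *$r$-cluster* is a nonempty tuple of points, of any length, whose pairwise distances are at most $r$. A *local invariant model of range $r$* keeps a state for each $r$-cluster $\tau$. The initial state is a function of the features and the distance matrix of $\tau$. A layer computes

$$
c^{t+1}(\tau)=f_t\Big(\big(c^t(\tau_I)\big)_I,\ \{\!\{c^t(\tau,y):(\tau,y)\text{ is an }r\text{-cluster}\}\!\}\Big), \tag{2}
$$

where $f_t$ is arbitrary and $\tau_I$ runs over all nonempty reordered subtuples of $\tau$, including $\tau$ itself. The output is a function of the multiset of final one-point states.

With injective $f_t$, repeated use of (2) tells $\tau$ the shape of every cluster extending it, together with the earlier states of all subtuples of that cluster. The class therefore covers DisGNN with cutoff $r$, DimeNet and subgraph GNNs with radii $r/2$, and GemNet with cutoff $r/3$. It also covers node models with complete descriptors of $N_{r/2}(x)$, and invariant message passing on Vietoris–Rips complexes of any dimension.

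**Theorem 4.2 (DimeNet matches every local invariant model).** *Let $X$ and $Y$ be any two clouds that some local invariant model of range $r>0$ distinguishes. Then DimeNet, SphereNet and GemNet each distinguish them, provided that:*

- *the cutoff satisfies $R\ge 22r$;*
- *the number of layers is at least $2m_R(X)$.*

**Key idea.** A cluster of four non-coplanar points carries a coordinate frame. An edge carries only an axis, and the surrounding points must supply the rest of the frame. This can fail where the surroundings are symmetric.

We control these failures by using the finiteness of the cloud twice. First, of any two nearby points, at least one has a distinguished direction, from which DimeNet reconstructs its neighborhood. Second, if several nearby points all have local rotational symmetry, their rotations generate a finite group. The classification of finite rotation groups then leaves three situations: a line, a plane, or a junction of bounded radius. Along a line or a plane, the lost part of the frame does not move the nearby points. A junction fits inside a single reconstructed neighborhood.

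The full proof is in Appendices A.1–A.5.

## 5 On Completeness without Full Connectivity

### 5.1 Completeness of DimeNet, SphereNet and GemNet

**Definition 5.1 (Spanning radius).** The *spanning radius* $s(X)$ is the least $r$ for which some $Z\subseteq X$ satisfies the following:

- $Z$ is connected by steps of length at most $r$.
- The sets $N_r(z)$, $z\in Z$, cover $X$.
- $\operatorname{aff}N_r(z)=\operatorname{aff}X$ for every $z\in Z$.

Every cloud has $s(X)\le\operatorname{diam}X$, and $s(X)$ can be much smaller. For an alkane with tetrahedral carbon atoms, taking $Z$ to be the carbons shows that $s(X)$ is at most the longest bond.

**Theorem 5.2 (Completeness at a finite cutoff).** *DimeNet, SphereNet and GemNet identify a cloud $X$, provided that:*

- *the cutoff satisfies $R\ge 22\,s(X)$;*
- *the number of layers is at least $2m_R(X)$.*

**Key idea.** If another cloud has the same output, the proof of Theorem 4.2 gives local isometries into it. Those at neighboring points of $Z$ agree on $\operatorname{aff}X$, so they combine into one congruence.

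Taking $R=\infty$ recovers the E(3)-completeness of these models.

### 5.2 A Dichotomy for Geometric Subgraph GNNs

On complete graphs, one local operation makes a geometric subgraph GNN complete (Li et al., 2025, Theorem 5.3). At finite radii, the choice of operations matters.

**Definition 5.3 (Two-sided aggregation).** A general geometric subgraph GNN with at least one local operation is *two-sided* if it uses both local operations, or one of them together with $h_{vu}$. Otherwise it is *one-sided*.

**Theorem 5.4 (Dichotomy).**

1. *Theorems 4.2 and 5.2 hold for every two-sided model with $r_{\rm sub}=R$ and $r_{\rm cutoff}\ge2R$.*
2. *For every finite $R$ there are non-congruent unlabeled clouds $X^+,X^-$ with $s(X^\pm)\le1$ that no one-sided model with $r_{\rm sub}\le R$ distinguishes, at any depth. The same holds for GeoNGNN with $r_{\rm sub},r_{\rm cutoff}\le R$.*

**Key idea.** A two-sided model can carry out the refinement performed by DimeNet. A one-sided model passes information between subgraphs only through single nodes. On a long triangular tube, states of ordered pairs can record a sense of rotation, whereas states of nodes cannot. A one-sided model therefore cannot tell whether the two ends of the tube are twisted in the same direction.

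In particular, GeoNGNN gains both guarantees once $h_{vu}$ is added to its update.

### 5.3 Summarization and Discussion

**Cutoff.** Both cutoff bounds are optimal up to the constant. Let $X$ consist of two unit tetrahedra at a large distance $r$, so that $s(X)=r$. Moving them farther apart is detected at range $r$, but not at any cutoff $R<r$.

**Depth and cost.** If every $N_R(x)$ has bounded size, DimeNet sends $O(n)$ messages per layer and our theorems use $O(n)$ layers. The total is $O(n^2)$, against $\Theta(n^3)$ for a single fully-connected layer. Li et al. need only constant depth at infinite cutoff. At a fixed finite cutoff, linear depth is necessary in the worst case (Appendix A.7).

## 6 Conclusion and Limitation

**Conclusion.** In three dimensions, whatever a local invariant model gains from higher body order or longer tuples, DimeNet gains from a constant-factor increase of its cutoff. The same holds for SphereNet, GemNet and the two-sided subgraph GNNs. For all of these models, a cutoff proportional to the spanning radius can replace full connectivity. For one-sided subgraph GNNs it cannot.

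**Limitation.** The constant 22 is not optimized and gives cutoffs larger than those used in practice. The best constant remains open. Our results concern exact separation with injective aggregations, and do not address numerical stability or training.

## Appendix A: Proofs of the Main Results

We use one external result, the classification of finite rotation groups (see Coxeter, 1973).

**Fact.** A finite subgroup of $SO(3)$ with more than one rotation axis is dihedral, tetrahedral, octahedral or icosahedral. In a dihedral group, one axis is perpendicular to a plane containing all the others. In the other three groups, the least angle between distinct axes is about $54.7^\circ$, $35.3^\circ$ and $20.9^\circ$, respectively.

For the positive results we rescale so that $r=1$ and $R\ge22$. We write $N(x)=N_1(x)$.

### A.1 Preparation: Stable Colorings

Regard $X$ and $Y$ as disjoint. A *pair* is an ordered pair of points of the same cloud at distance at most $R$. The neighborhoods of a point are taken in its own cloud.

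**Definition A.1 (Stable coloring).** A coloring $\chi$ of the pairs of $X$ and $Y$ is *stable* if $\chi(x,y)=\chi(x',y')$ implies:

- (S1) $d_{xy}=d_{x'y'}$ and $\ell_x=\ell_{x'}$;
- (S2) $\chi(y,x)=\chi(y',x')$;
- (S3) $\{\!\{(\chi(x,z),d_{yz}):z\in N_R(x)\}\!\}=\{\!\{(\chi(x',z),d_{y'z}):z\in N_R(x')\}\!\}$.

The *node color* of $x$ is $\chi(x)=\chi(x,x)$. The coloring is *matching* if $X$ and $Y$ have the same multiset of node colors.

**Lemma A.2 (From models to colorings).** *Consider DimeNet, SphereNet or GemNet with cutoff $R$, or a two-sided model with $r_{\rm sub}=R$ and $r_{\rm cutoff}\ge 2R$. If it has at least $2m_R(X)$ layers and does not distinguish $X$ and $Y$, then a matching stable coloring exists.*

*Proof.* Equal outputs give equal multisets of final pair states. This equality passes to any model whose states are determined by the given ones. We may therefore replace SphereNet and GemNet by DimeNet, and keep only two operations that make a subgraph model two-sided.

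The two clouds have $2m_R(X)$ pairs in total. Each layer refines their partition by state, and once a layer leaves it unchanged, so do all later layers. Let $\chi$ be the coloring by final states. One more layer would not refine it, so pairs of equal color have equal update arguments.

For DimeNet, (S1) holds by initialization. The unique entry at distance $0$ in the multiset of (1) contains $\chi(y,x)$, which gives (S2). Reversing each pair in that multiset then gives (S3).

For a subgraph model, the local operations range over the whole subgraph. The entry of the marked node gives $d_{xy}$, so (S1) holds. If $h_{vu}$ is used, (S2) is immediate. If both local operations are used, then $h^t_{uv}$ determines $h^t_{vu}$ by induction on $t$, since reversal exchanges the two operations. Given (S2), either local operation yields (S3).

Diagonal pairs are recognized by their colors, so $\chi$ is matching. ∎

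Fix a matching stable coloring $\chi$. We repeatedly use two consequences of the definition.

- The color $\chi(x,y)$ determines $\chi(x)$, which is the only diagonal color in (S3). By (S2) it also determines $\chi(y)$.
- The color $\chi(x)$ determines $\{\!\{\chi(x,z):z\in N_R(x)\}\!\}$, by (S3) with $y=x$.

### A.2 Reconstruction around an Anchor

For a node color $k$ and $0<t\le2$, define the *shell* and the *shell vector*

$$
S_{k,t}(x)=\{z:\chi(z)=k,\ d_{xz}=t\},\qquad v_{k,t}(x)=\sum_{z\in S_{k,t}(x)}(z-x).
$$

Call $x$ *balanced* if all its shell vectors vanish, and an *anchor* otherwise. For $y\in N_R(x)$,

$$
\langle v_{k,t}(x),\,y-x\rangle=\tfrac12\sum_{z\in S_{k,t}(x)}\big(t^2+d_{xy}^2-d_{yz}^2\big). \tag{3}
$$

By (S3), this number is determined by $\chi(x,y)$. Summing over $y\in S_{k,t}(x)$ shows that $\chi(x)$ determines $\|v_{k,t}(x)\|$. In particular, being balanced depends only on the node color.

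**Lemma A.3 (Balanced points are far apart).** *Distinct balanced points of one cloud are at distance greater than $2$.*

*Proof.* Suppose that $x,y$ are balanced and $0<d_{xy}\le2$. Let $W$ be the set of points of their cloud with color $\chi(x)$ or $\chi(y)$. Every $w\in W$ has a nonempty shell of radius $d_{xy}$ contained in $W$. Since $w$ is balanced, it is the mean of this shell, which does not contain $w$. This is impossible when $w$ is a vertex of the convex hull of the finite set $W$. ∎

**Lemma A.4 (Local reconstruction).** *Let $x$ be an anchor and let $\chi(x,y)=\chi(x',y')$, where each pair may lie in either cloud. Then some isometry $g$ of $\mathbb R^3$ satisfies $gx=x'$, $gy=y'$, $gN_R(x)=N_R(x')$, and $\chi(x',gz)=\chi(x,z)$ for all $z\in N_R(x)$.*

*Proof.* Take separate copies of the two neighborhoods. Give $z\in N_R(x)$ the *row color* $\chi(x,z)$, and do likewise for $x'$. The two multisets of row colors agree.

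Choose a nonzero shell vector $v$ of $x$. The corresponding vector of $x'$ has the same length. Move the copies so that $x=x'=0$ and these vectors coincide. By (S1) and (3), the row color of $z$ determines $\|z\|$ and $\langle z,v\rangle$. Each row color therefore lies on one circle around the axis $\mathbb Rv$, the same in both copies.

Points on the axis already match, and all later moves fix the axis pointwise. If there are no other points, we are done. If $y$ is on the axis, then $y=y'$, and we may replace $y,y'$ by any off-axis points of equal row color. Rotate the copies so that $y=y'$ has azimuth $0$.

For an off-axis row color $c$, let $\delta_c(\theta)$ be the number of points of color $c$ at azimuth $\theta$ in the first copy, minus that number in the second. This is a $2\pi$-periodic function on $\mathbb R$. For points on two given circles, the distance is an injective function of the cosine of the azimuth difference. So if both copies have a point of the same row color at azimuth $\alpha$, then (S3) gives

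$$
\delta_c(\alpha+\theta)+\delta_c(\alpha-\theta)=0\quad\text{for all }c,\theta. \tag{4}
$$

In particular, (4) holds at $\alpha=0$. If all azimuths lie in $\pi\mathbb Z$, this already gives $\delta_c=0$.

Otherwise, let $\alpha\in(0,\pi)$ be least such that some point of either copy has azimuth $\pm\alpha$. By (4) at $0$, both copies have a point of the same row color with azimuth in $\{\alpha,-\alpha\}$. Reflect each copy by $\theta\mapsto-\theta$, if necessary, to put both points at $\alpha$.

Now (4) holds at both $0$ and $\alpha$, so $\delta_c(\theta+2\alpha)=-\delta_c(-\theta)=\delta_c(\theta)$. Moreover, $\delta_c$ vanishes at $0$ and $\alpha$ by (4), and on the rest of $(-\alpha,\alpha]$ by minimality. Hence $\delta_c=0$ for every $c$, and the colored copies coincide. ∎

### A.3 Local Symmetry

In this subsection and the next, all named points belong to $X$.

A *chart* at an anchor $p$ is an isometry $g$ of $\mathbb R^3$ such that $gp\in Y$, $gN_R(p)=N_R(gp)$, and $\chi(gp,gz)=\chi(p,z)$ for all $z\in N_R(p)$. A chart preserves node colors and features on $N_R(p)$. Every anchor has a chart, by Lemma A.4 and because $\chi$ is matching.

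For $A\subseteq\mathbb R^3$, write $p\sim_A q$ if the charts at $p$ and the charts at $q$ have the same set of restrictions to $A$. This is an equivalence relation on anchors, and it persists when $A$ shrinks.

For an anchor $p$, let $\Gamma_p$ be the group of isometries that fix $p$ and permute $N_{12}(p)$ preserving node colors. Let $F_p$ be the affine subspace of points fixed by all of $\Gamma_p$. It contains $p+\mathbb Rv$ for each shell vector $v$ of $p$. Call $p$ *regular* if $\dim F_p\ge2$. Otherwise call it *axial*, with *axis* $F_p$.

For axial $p$, let $\Gamma_p^+$ be the subgroup of rotations about $F_p$. It is nontrivial, since otherwise $\Gamma_p$ would contain only the identity and at most one reflection, and would fix a plane. By Lemma A.4, anchors of equal color have conjugate groups. So being axial, and the set of unsigned rotation angles in $\Gamma^+_p$, depend only on $\chi(p)$.

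**Lemma A.5 (Transfer of charts).** *If $p,q$ are anchors with $d_{pq}\le10$, then $p\sim_Aq$ for $A=\operatorname{aff}(F_p\cup F_q)$.*

*Proof.* Let $g$ be a chart at $p$. By (S2), $\chi(gq,gp)=\chi(q,p)$. Lemma A.4 gives a chart $h$ at $q$ with $hq=gq$ and $hp=gp$.

Since $10+12\le R$, both $g$ and $h$ map $N_{12}(p)$ onto $N_{12}(gp)$, preserving node colors. Hence $g^{-1}h\in\Gamma_p$, and likewise $g^{-1}h\in\Gamma_q$. So $g=h$ on $A$. The same argument applies with $p$ and $q$ exchanged. ∎

**Lemma A.6 (Nearby axes).** *Let $S$ be a set of axial anchors of diameter at most $10$, with at least two distinct axes. Then all its axes pass through one point. If two distinct axes form an angle below $20^\circ$, then every axis lies in the plane they span or is perpendicular to that plane.*

*Proof.* Let $G$ be the group generated by the groups $\Gamma_p^+$, $p\in S$. Call $\gamma\in G$ *good* if, for every $q\in S$, we have $\gamma q\in X$ and $\gamma$ maps $N_2(q)$ onto $N_2(\gamma q)$ preserving node colors. The identity is good.

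Let $\gamma$ be good, let $p\in S$, and let $\sigma\in\Gamma_p^+$. The point $\gamma p$ has the color of $p$, so it is axial with the same rotation angles. Also $\gamma$ carries the shell vectors of $p$ to those of $\gamma p$, so $\gamma F_p=F_{\gamma p}$. Therefore

$$
\sigma'=\gamma\sigma\gamma^{-1}\in\Gamma^+_{\gamma p}.
$$

For $q\in S$, the ball of radius $2$ about $\gamma q$ lies in the ball of radius $12$ about $\gamma p$. So $\sigma'$ maps $N_2(\gamma q)$ onto $N_2(\sigma'\gamma q)$ preserving node colors. Thus $\gamma\sigma=\sigma'\gamma$ is good. By induction on word length, every element of $G$ is good.

Consequently $G$ maps $T=\bigcup_{q\in S}N_2(q)$ into the finite set $X$. The affine hull of $T$ contains every axis of $S$, so $T$ is not collinear. An orientation-preserving isometry is determined by its restriction to such a set. Hence $G$ is finite.

It follows that $G$ fixes the mean of any orbit. This point lies on every axis, since each $\Gamma_p^+$ is nontrivial. If two distinct axes form an angle below $20^\circ$, the Fact shows that $G$ is dihedral and that these axes span its equatorial plane. ∎

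### A.4 A Consistent Choice of Charts

Call $x$ *isolated* if $N(x)=\{x\}$. For non-isolated $x$, let $M(x)$ be the set of anchors in $N(x)$, which is nonempty by Lemma A.3. Put

$$
A_x=\operatorname{aff}\bigcup_{w\in M(x)}F_w .
$$

We divide the non-isolated points into three types.

- **Type R:** $M(x)$ contains a regular anchor.
- **Type J (junction):** all anchors in $M(x)$ are axial, they have at least two distinct axes, and the common point $o_x$ of these axes satisfies $\|x-o_x\|\le3$. The point $o_x$ exists by Lemma A.6.
- **Type F (flat):** all remaining points.

**Lemma A.7 (The spaces $A_x$).** *For every non-isolated $x$, $N(x)\subseteq A_x$. If $x$ has type F, then $A_x$ is a line, or a plane spanned by two axes of $M(x)$ at an angle below $20^\circ$.*

*Proof.* Let $b$ be balanced and let $w$ be an anchor with $d_{bw}\le1$. For $\sigma\in\Gamma_w$, the point $\sigma b$ is balanced and within distance $2$ of $b$. By Lemma A.3 it equals $b$. Hence $b\in F_w$.

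Each balanced $b\in N(x)$ is within distance $1$ of another point of $N(x)$, which is an anchor by Lemma A.3. Each anchor $w$ lies in $F_w$. So $N(x)\subseteq A_x$.

Now let $x$ have type F and suppose that $A_x$ is not a line. The axes of $M(x)$ then meet in a single point $o$ with $\|x-o\|>3$. If $x$ were balanced, it would lie on all these axes and equal $o$. So $x\in M(x)$.

Every axis of $M(x)$ passes within distance $1$ of $x$. Its angle with $F_x$ is therefore below $\arcsin(1/3)<20^\circ$. Choose an axis different from $F_x$, and let $\Pi$ be the plane they span. No axis is perpendicular to $F_x$, so Lemma A.6 gives $A_x=\Pi$. ∎

**Lemma A.8 (Comparing anchors).** *Let $x$ be non-isolated, and let $p,q$ be anchors such that $M(x)\cup\{p,q\}$ has diameter at most $10$. Then $p\sim_{A_x}q$ in each of the following cases:*

1. *$p$ and $q$ are regular.*
2. *$x$ has type F, $q\in M(x)$, and at least one of these holds: $A_x$ is a line, $F_p\subseteq A_x$, or $p$ is regular.*

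*Proof.* (1) If $\operatorname{aff}(F_p\cup F_q)\supseteq A_x$, apply Lemma A.5. Otherwise $F_p=F_q$ is a plane, and some $w\in M(x)$ has $F_w\not\subseteq F_p$. Lemma A.5 then gives $p\sim_{\mathbb R^3}w\sim_{\mathbb R^3}q$.

(2) If $A_x$ is a line, it equals $F_q$ and Lemma A.5 applies. Suppose that it is a plane. Two members of $M(x)$ with distinct axes are $\sim_{A_x}$-equivalent, because their axes span $A_x$. Two members with the same axis are equivalent through a third with a different axis.

It remains to find one $w\in M(x)$ with $\operatorname{aff}(F_p\cup F_w)\supseteq A_x$. If $F_p\supseteq A_x$, any $w$ works. Otherwise choose $w$ with $F_w\not\subseteq F_p$. The affine hull is then $\mathbb R^3$ if $p$ is regular, and $A_x$ if $F_p$ is a line in $A_x$. ∎

**Proposition A.9 (Consistent charts).** *One can assign to each non-isolated $x$ an anchor $p(x)$ within distance $8$ of $x$, so that*

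$$
p(x)\sim_{A_x\cap A_y}p(y)\qquad\text{whenever } d_{xy}\le1.
$$

*Proof.* For type R, let $p(x)$ be a regular anchor in $M(x)$. For type F, let it be any anchor in $M(x)$.

For type J, we make one choice for each center $o=o_x$. Let $S_o$ be the set of anchors within distance $5$ of $o$. It contains $M(x)$. If $S_o$ contains a regular anchor, choose one. Otherwise, take two distinct axes of $S_o$ with the smallest angle, and choose an anchor of $S_o$ that has one of them as its axis.

Let $0<d_{xy}\le1$. If both points have type J, then Lemma A.6 applied to $M(x)\cup M(y)$ gives $o_x=o_y$. Hence $p(x)=p(y)$.

In all other cases, the set $M(x)\cup M(y)\cup\{p(x),p(y)\}$ has diameter at most $10$. Indeed, its diameter is at most $3$ if neither point has type J, and it lies in $S_o$ if exactly one does. So the distance condition of Lemma A.8 holds. Up to exchanging $x$ and $y$, four cases remain.

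- **$x$ has type R or J, and $y$ has type R.** If $x$ has type J, then $S_{o_x}\supseteq M(y)$ contains a regular anchor. So $p(x)$ and $p(y)$ are both regular, and Lemma A.8(1) applies.

- **Both have type F.** By Lemma A.3, one of $x,y$ is an anchor $w$, and $w\in M(x)\cap M(y)$. Lemma A.8(2) gives $p(x)\sim_{A_x}w\sim_{A_y}p(y)$.

- **$y$ has type F and $p(x)$ is regular.** Lemma A.8(2) gives $p(x)\sim_{A_y}p(y)$.

- **$y$ has type F, $x$ has type J, and $S_{o_x}$ has no regular anchor.** If $A_y$ is a line, Lemma A.8(2) applies. Otherwise, by Lemma A.7, $A_y$ is spanned by two axes of $S_{o_x}$ at an angle below $20^\circ$. By Lemma A.6, the axes of $S_{o_x}$ are concurrent, and each lies in $A_y$ or is perpendicular to it. The two axes with the smallest angle are distinct and not mutually perpendicular, so both lie in $A_y$. Thus $F_{p(x)}\subseteq A_y$, and Lemma A.8(2) applies. ∎

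### A.5 Proof of Theorem 4.2

Suppose that DimeNet, SphereNet or GemNet fails to distinguish $X$ and $Y$. Take $\chi$ from Lemma A.2 and $p(\cdot)$ from Proposition A.9. Fix a local invariant model of range $1$. We prove the following by induction on $t$.

> If $\tau$ is a $1$-cluster of $X$, $x$ is a non-isolated entry of $\tau$, and $g$ is a chart at $p(x)$, then $c^t(\tau)=c^t(g\tau)$.

Since $8+1\le R$, the chart $g$ maps $N(x)$ onto $N(gx)$, preserving features. This proves the case $t=0$.

It also shows that $g$ is a bijection between the one-point extensions of $\tau$ and those of $g\tau$. Each extension of $\tau$ still contains $x$. By induction, the multisets in (2) agree.

Next let $\tau_I$ be a subtuple, and let $y$ be one of its entries. By Lemma A.7, all entries of $\tau$ lie in $N(x)\cap N(y)\subseteq A_x\cap A_y$. Proposition A.9 gives a chart $h$ at $p(y)$ that agrees with $g$ on $\tau$. By induction,

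$$
c^t(\tau_I)=c^t(h\tau_I)=c^t(g\tau_I).
$$

All arguments of (2) agree, which completes the induction.

Now let $x\in X$ and $x'\in Y$ have the same node color. If $x$ is isolated, then $x'$ is isolated and has the same feature, so their states agree at every layer. Otherwise, choose $p'\in Y$ with $\chi(x',p')=\chi(x,p(x))$. By (S2) and Lemma A.4, some chart at $p(x)$ sends $x$ to $x'$. Hence $c^t(x)=c^t(x')$ for every $t$.

Since $\chi$ is matching, the local model has the same output on $X$ and $Y$. This proves the contrapositive of the theorem. ∎

### A.6 Proof of Theorem 5.2

Rescale so that $s(X)=1$, and let $Z$ be as in Definition 5.1. Suppose that $Y$ has the same output as $X$, and take $\chi$ and $p(\cdot)$ as above.

Every $z\in Z$ is non-isolated, and $A_z\supseteq\operatorname{aff}N(z)\supseteq X$. Since $Z$ is connected, Proposition A.9 shows that all anchors $p(z)$, $z\in Z$, are $\sim_X$-equivalent.

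Fix a chart $g$ at one of them. For each $z\in Z$, some chart at $p(z)$ agrees with $g$ on $X$. So $g$ maps $N(z)$ into $Y$, preserving features. These neighborhoods cover $X$, and $|X|=|Y|$ because $\chi$ is matching. Hence $g$ is a congruence from $X$ onto $Y$. ∎

### A.7 Proof of Theorem 5.4

**Two-sided models.** Appendices A.2–A.6 use only the existence of a matching stable coloring, which Lemma A.2 provides. This proves part 1.

**The counterexample.** Fix an integer $K>\max(8R,1)$. Put $\alpha_0^\pm=\pi/6$, $\alpha_K^\pm=\pm\pi/6$, and $\alpha_j^\pm=0$ for $0<j<K$. Define the triangular tubes

$$
X^\pm=\Big\{\big(\tfrac14\cos\theta,\ \tfrac14\sin\theta,\ \tfrac j2\big):\ j\in\{0,\dots,K\},\ \ \theta\in\alpha_j^\pm+\tfrac{2\pi}3\mathbb Z\Big\}.
$$

Call $j$ the *level* of a point. Each unit neighborhood contains the whole of its own level and of the adjacent levels, so $s(X^\pm)\le1$. The squared diameters of $X^+$ and $X^-$ are $K^2/4+3/16$ and $K^2/4+1/4$, so the tubes are not congruent.

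Let $H$ be the group of order six generated by $\theta\mapsto\theta+2\pi/3$ and $\theta\mapsto-\theta$. It has the following property.

> $(*)$ If $t<K/4$ and $u,u'$ have the same level, each in either tube, then some $g\in H$ satisfies $gu=u'$ and $gN_t(u)=N_t(u')$.

Indeed, a rotation works if the points are in the same tube or if their balls miss level $K$. Otherwise the balls miss level $0$, and a reflection works.

**One-sided models.** After exchanging the two indices if necessary, the model uses the first local operation. We show by induction over the layers that

$$
h_{uv}=h_{u',gv}\quad\text{whenever } g\in H,\ gu=u',\ gN_R(u)=N_R(u'). \tag{5}
$$

This holds initially, also when the initial state includes $d_{uv}$. Assume that it holds at some layer. The local operation, $h_{uu}$ and $\{\!\{h_{uw}\}\!\}_w$ are then matched by $g$.

The remaining arguments are $h_{vv}$ and $\{\!\{h_{wv}\}\!\}_w$. They depend only on the level of $v$. To see this, let $v'$ have the same level and take $g'$ from $(*)$ for $v,v'$ with $t=2R$. It maps $N_R(w)$ onto $N_R(g'w)$ for every $w\in N_R(v)$, so (5) gives $h_{wv}=h_{g'w,v'}$. This completes the induction.

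Consequently, pooling over either index gives a node state that depends only on the level. By $(*)$, further DisGNN layers with cutoff at most $R$ preserve this property. Both tubes have three points on each level, so the outputs agree. This proves part 2. ∎

**The depth bound in Section 5.3.** After $L$ layers of DimeNet, the multiset $\{\!\{h_{xy}\}\!\}_x$ depends only on the congruence class of $N_{(L+1)R}(y)$ with $y$ marked. By $(*)$, DimeNet cannot distinguish $X^+$ from $X^-$ unless $(L+1)R\ge K/4$. The tubes have $n=3(K+1)$ points, and $m_R(X^\pm)=O(n)$ for fixed $R$. So the depth in Theorem 5.2 is optimal on these clouds up to a factor depending only on $R$.
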